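\documentclass{article}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Ycal}{\mathcal Y}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Nbb}{\mathbb N}
\newcommand{\dd}{\mathrm d}
\newcommand{\isdef}{\mathrel{\mathrel{\mathop:}=}}
\newcommand{\comp}{\operatorname{comp}}
\newcommand{\mean}{\operatorname{mean}}

\title{Multilevel Monte Carlo for labels in metric spaces:\\
the price of curvature and dimension}
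\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean of a random site-to-value map makes sense whenever the labels lie in a
Hadamard space, and the Monte Carlo method approximates it at the same rate as in
a Hilbert space. We show that the multilevel Monte Carlo method has no such
extension. There is a separable Hadamard space in which single-level sampling
with piecewise constant interpolation is optimal among all adaptive randomized
algorithms, up to absolute constants in cost and accuracy, for every compact
metric space of sites and every concave modulus of continuity. Two independent
geometric conditions restore the multilevel gain. On Hadamard manifolds with
curvature at least $-\kappa^2$, accuracy $\varepsilon$ is attained at
$\Ocal(1+\kappa\varepsilon)$ times the cost of the linear multilevel method,
regardless of the dimension. In Hadamard spaces of dimension $D$, it is attained
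at $\Ocal(D\log(1/\varepsilon))$ times this cost, regardless of curvature and
branching. For rough data we prove matching lower bounds. They determine the
number of required evaluations jointly in $\kappa$ and $\varepsilon$ up to
constants, and jointly in $D$ and $\varepsilon$ up to one logarithm.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
The labels of a data set are often not vectors. Diffusion tensors and covariance
matrices live in the manifold of positive definite matrices, hierarchical labels
in trees or hyperbolic spaces, and phylogenies in the tree space of \cite{BHV}.
All of these are \emph{Hadamard spaces}, that is, complete geodesic metric spaces
of globally nonpositive curvature. A bounded random label in such a space has a
unique \emph{Fr\'echet mean}, the minimizer of the expected squared distance.

D\"olz and Multerer \cite{DM} have proposed an approximation theory for
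site-to-value maps between metric spaces, with the modulus of continuity as the
only measure of regularity. Their consistency and interpolation results allow
arbitrary metric spaces of labels. Their main application, a multilevel Monte
Carlo method for random site-to-value maps, requires labels in a Hilbert space,
since it subtracts interpolants on consecutive levels. The gain is substantial.
For $\alpha$-H\"older paths on an $n$-dimensional set of sites with
$\gamma=n/\alpha>2$, the cost of accuracy $\varepsilon$ drops from
$\varepsilon^{-2-\gamma}$ to $\varepsilon^{-\gamma}$.

Every other ingredient of the method is available in Hadamard spaces. The mean
inherits the modulus of continuity of the paths, and Monte Carlo sampling
converges with the Hilbert space constant. It is therefore natural to suspect
that the subtraction is a matter of convenience, and to ask the following.
\begin{enumerate}[label=(Q\arabic*)]
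\item\label{Q1} Is there a multilevel gain for labels in every Hadamard space?
\item\label{Q2} How does the cost depend on the curvature of the label space?
\item\label{Q3} What is possible in singular spaces, such as tree spaces, which
have neither linear tangent spaces nor a lower curvature bound?
\end{enumerate}

\subsection{Literature review}
Multilevel Monte Carlo for parameter dependent expectations goes back to Heinrich
and Sindambiwe \cite{HS,Hei}, see \cite{Gil} for a survey. Extensions to Banach
spaces depend on the Rademacher type, see \cite{DH,KNSV}. The type already limits
the rate of the plain Monte Carlo method. The obstruction found here is of a
different kind, as it leaves the plain method intact. The geometry of positive
definite matrices is used in \cite{MAPM} to combine covariance estimators of
different fidelities. We are not aware of earlier complexity bounds for
multilevel methods for Fr\'echet means.

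For a single random label, Sturm \cite{Stu} proved a dimension-free law of large
numbers for inductive means. Rates for empirical Fr\'echet means are obtained
under entropy conditions in \cite{Sch} and under a lower curvature bound in
\cite{LPRS}. It is now known that neither assumption is needed: the Hilbert
space bound holds with the optimal constant, see \cite{BBS} and the references
therein. Our results show that assumptions on curvature or dimension cannot be
dropped in the same way for multilevel methods.

In geodesically convex optimization, a lower curvature bound enters the rates of
gradient methods \cite{ZS}, and such a dependence is necessary
\cite{HM,CB,Cri}. Those lower bounds concern general convex functions which are
accessed through a local oracle. They do not apply here, where one evaluation
returns a label and hence an entire squared distance function.

Our algorithms use several known tools: the random choice of levels \cite{RG},
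multilevel stochastic approximation \cite{Fri,DMG}, recursive gradient estimators
\cite{NLST,KSM}, the quadruple inequality as a bound for empirical processes
\cite{Sch}, and the counting argument of sample compression and scenario
optimization \cite{FW,CC}. The idea of providing exponentially many directions,
so that every small sample overlooks one of them, is familiar from lower bounds
for empirical risk minimization \cite{Fel}. There it defeats one particular
algorithm, whereas here it has to defeat all of them.

\subsection{The approach taken}
Any multilevel gain rests on the principle of control variates. If a random label
lies within distance $\delta$ of another one whose law is known, then, in a
Hilbert space, a bounded number of joint samples locates its mean up to a small
multiple of $\delta$. We construct Hadamard spaces in which order $\delta^{-2}$
samples are needed, which is as many as without the control variate.

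The construction starts from the $2k$ vertices of a Euclidean simplex, where
$k\sim\delta^{-2}$, and lifts them by $\delta$ in a new direction. For any $k$ of
the lifted vertices there is a hyperplane which separates them, together with all
unlifted vertices, from the center of the lifted simplex by a margin of order
$\delta$. We let the space branch along each of these hyperplanes. Any $k$ samples
then leave one branch undetermined, although the mean lies well inside this
branch. The normals of the hyperplanes enclose acute angles, and this is the
reason why the branched space has nonpositive curvature.

For the upper bounds we avoid subtracting labels. On manifolds we telescope
tangent vectors. In singular spaces we telescope squared distances and minimize
the resulting nonconvex function over a small set of candidates, which is
supplied by Helly's theorem.

\subsection{Contributions}
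All bounds are proved for arbitrary compact metric spaces of sites, in terms of
covering numbers. In the H\"older setting above, with $\gamma>2$, the worst-case
number of evaluations needed for accuracy $\varepsilon$ is as follows, see
Corollary~\ref{cor:main}.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}\hline
label spaces & order of the complexity\\\hline
Hilbert spaces (classical) & $\varepsilon^{-\gamma}$\\
Hadamard manifolds with curvature $\geq-\kappa^2$ &
 $\varepsilon^{-\gamma}\min\{1+\kappa\varepsilon,\varepsilon^{-2}\}$\\
Hadamard spaces of dimension $\leq D$ &
 $\varepsilon^{-\gamma}\min\{D,\varepsilon^{-2}\}$, up to $\log(1/\varepsilon)$\\
all Hadamard spaces & $\varepsilon^{-\gamma-2}$\\\hline
\end{tabular}
\end{center}
\begin{enumerate}[label=(C\arabic*)]
\item We construct one Hadamard space in which no algorithm improves on
single-level Monte Carlo, for any set of sites and any concave modulus of
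continuity (Theorem~\ref{thm:failure}). The answer to \ref{Q1} is negative.
\item We show that curvature costs at most a factor of order
$1+\kappa\varepsilon$ (Theorem~\ref{thm:curv}), and that this factor is necessary
for rough data (Theorem~\ref{thm:lower}). For fixed $\kappa$, we also attain the
Hilbert space cost in terms of geometric operations (Theorem~\ref{thm:work}).
This answers \ref{Q2}.
\item We give a multilevel method for every Hadamard space of finite dimension
(Theorem~\ref{thm:dim}). Its cost is linear in the dimension, which is necessary
for rough data (Theorem~\ref{thm:lower}). This answers \ref{Q3}.
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:prelim} fixes the setting. The lower bounds are proved in
Section~\ref{sec:lower}. Sections~\ref{sec:curv} and~\ref{sec:dim} contain the
multilevel methods for bounded curvature and for finite dimension.
Section~\ref{sec:hoelder} combines the bounds for H\"older continuous data, and
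Section~\ref{sec:conclusion} states what remains open.

\section{Fr\'echet means of random site-to-value maps}\label{sec:prelim}
\subsection{Hadamard spaces}
Let $(\Ycal,d)$ be a complete geodesic metric space. We call
$f\colon\Ycal\to\Rbb$ \emph{strongly convex} if
\begin{equation}\label{eq:sc}
f\big(c(s)\big)\leq(1-s)f\big(c(0)\big)+sf\big(c(1)\big)
-s(1-s)\,d\big(c(0),c(1)\big)^2
\end{equation}
for all constant speed geodesics $c\colon[0,1]\to\Ycal$ and all $s\in[0,1]$.
This property is preserved under averages and maxima. The space is a
\emph{Hadamard space} if $d(\cdot,y)^2$ is strongly convex for every $y\in\Ycal$.
Throughout, $\Ycal$ is a separable Hadamard space with a base point $o$, and $B$
is the closed unit ball around $o$. The \emph{dimension} of $\Ycal$ is the
supremum of the covering dimensions of its compact subsets, compare \cite{Kle}.

A continuous strongly convex function has a unique minimizer $z^\star$, see
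\cite{Stu}, and \eqref{eq:sc} implies
\begin{equation}\label{eq:growth}
f(z)\geq f(z^\star)+d(z,z^\star)^2\quad\text{for all }z\in\Ycal.
\end{equation}
For a bounded random label $Z$, the minimizer of $\Ebb\,d(\cdot,Z)^2$ is denoted
by $\mean(Z)$. We use the following known facts. Items (a) to (d) are found in
\cite{Stu}, item (e) in \cite[Theorems II.11.1 and II.11.3]{BH}, and item (f) is
\cite[Theorem 1.1]{Iva}, see also \cite{Kle}.

\begin{lemma}[Properties of Hadamard spaces]\label{lem:facts}~
\begin{enumerate}[label=(\alph*)]
\item There holds $d\big(\mean(Z),\mean(Z')\big)\leq\Ebb\,d(Z,Z')$.
\item If $Z$ takes values in a closed convex set, then $\mean(Z)$ lies in this
set. In particular, $\mean(\iota(U))=\iota(\Ebb U)$ for every isometric embedding
$\iota$ of a Euclidean space.
\item For all $z,z',y,y'\in\Ycal$, the quadruple inequality holds:
\[
\big|d(z,y)^2-d(z',y)^2-d(z,y')^2+d(z',y')^2\big|\leq2\,d(z,z')\,d(y,y').
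\]
\item Let $Z_1,Z_2,\ldots$ be independent copies of $Z\in B$. Set $z_1=Z_1$ and
obtain $z_q$ by moving from $z_{q-1}$ the fraction $1/q$ of the way to $Z_q$.
These inductive means satisfy $\Ebb\,d\big(z_q,\mean(Z)\big)^2\leq1/q$.
\item Gluing Hadamard spaces along isometric copies of one closed convex subset
yields a Hadamard space, in which each piece is isometrically embedded.
\item If $\Ycal$ has dimension at most $D$, then every finite family of convex
sets with empty intersection contains at most $D+1$ sets with empty intersection.
\end{enumerate}
\end{lemma}

\subsection{Algorithms and complexity}
Let $(\Xcal,d_\Xcal)$ be a compact metric space of sites, which may be finite.
Let $\rho\colon[0,\infty)\to[0,\infty)$ be continuous, concave and
non-decreasing, and let it vanish exactly at zero. Then
$d_\rho\isdef\rho\circ d_\Xcal$ is a metric. We write $\Ncal(\delta)$ for the
smallest cardinality of a $\delta$-net of $(\Xcal,d_\rho)$, that is, of a set of
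sites whose closed $\delta$-balls cover $\Xcal$.

\begin{definition}
A random field $Y$ on $\Xcal$ is \emph{admissible} if all its paths take values in
$B$ and have modulus of continuity at most $\rho$, that is,
\[
d\big(Y(x),Y(x')\big)\leq d_\rho(x,x')\quad\text{for all }x,x'\in\Xcal.
\]
Its \emph{mean} is the site-to-value map $m_Y(x)\isdef\mean\big(Y(x)\big)$.
\end{definition}

By Lemma~\ref{lem:facts}, the mean takes values in $B$ and satisfies
\begin{equation}\label{eq:meanlip}
d\big(m_Y(x),m_Y(x')\big)\leq d_\rho(x,x').
\end{equation}

An \emph{algorithm} knows $\Xcal$, $\rho$ and $\Ycal$, but not the law of $Y$. It
has access to independent copies $Y_1,Y_2,\ldots$ of $Y$. In each step it chooses
a pair $(l,x)$ and receives the label $Y_l(x)$. Eventually it stops and returns a
map $\widehat m\colon\Xcal\to\Ycal$. All choices may depend measurably on the
previous answers and on independent random numbers.

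\begin{definition}
The \emph{cost} of an algorithm is the supremum over all admissible $Y$ of the
expected number of evaluations. Its \emph{error} is
\[
\sup_{Y}\,\sup_{x\in\Xcal}\Big(\Ebb\,d\big(\widehat m(x),m_Y(x)\big)^2\Big)^{1/2}.
\]
The \emph{complexity} $\comp(\varepsilon,\Ycal)$ is the infimum of the costs of all
algorithms with error at most $\varepsilon$.
\end{definition}

The $L^2$-error over the sites, which is used in \cite{DM}, is addressed in
Remark~\ref{rem:L2}. Piecewise constant interpolation as in \cite[Section 6]{DM}
gives the following benchmark.

\begin{lemma}[Single-level Monte Carlo]\label{lem:single}
For $0<\varepsilon\leq1$, there holds
$\comp(\varepsilon,\Ycal)\leq5\varepsilon^{-2}\Ncal(\varepsilon/2)$.
\end{lemma}
\begin{proof}
At each site of a minimal $\varepsilon/2$-net, compute the inductive mean of
$\lceil4\varepsilon^{-2}\rceil$ samples. Extend the result by the value at a
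nearest site of the net. The error is at most $\varepsilon/2+\varepsilon/2$ by
Lemma~\ref{lem:facts}(d) and \eqref{eq:meanlip}.
\end{proof}

\subsection{The multilevel hierarchy}\label{sec:hierarchy}
Fix $J\in\Nbb$ and set $\delta_j\isdef2^{-j}$. For $j=1,\ldots,J$, let $X_j$ be a
$\delta_j$-net of cardinality $N_j\isdef\Ncal(\delta_j)$. For $j\geq2$, the
\emph{parent} of a site in $X_j$ is a nearest site in $X_{j-1}$. The parent of all
sites in $X_1$ is an artificial root $x_0$ with $Y(x_0)\isdef o$, which is free to
evaluate. The ancestors of a \emph{leaf} $x_J\in X_J$ are denoted by
$x_{J-1},\ldots,x_0$. Every admissible field satisfies
\begin{equation}\label{eq:decay}
d\big(Y(x_j),Y(x_{j-1})\big)\leq2\delta_j,\qquad
d\big(Y(x_J),Y(x_j)\big)\leq2\delta_j.
\end{equation}
All methods below estimate the mean at the leaves and extend the result by the
value at a nearest leaf. By \eqref{eq:meanlip}, this adds at most $\delta_J$ to
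the error. We define
\[
s_\pm\isdef\sum_{j=1}^J\delta_jN_j^{\pm1/2},\qquad
W_J\isdef\delta_J^{-2}s_+^2,\qquad
Q_j\isdef\big\lceil\delta_J^{-2}s_+\delta_jN_j^{-1/2}\big\rceil.
\]
These are the usual sample sizes, and $W_J$ is the order of the cost at which the
linear multilevel method attains accuracy $\delta_J$, see \cite{Gil}. Since
$s_+\geq\delta_jN_j^{1/2}$, the argument of the ceiling is at least $4^{J-j}$.
Hence,
\begin{equation}\label{eq:Q}
Q_j\geq4^{J-j},\qquad\sum_{j=1}^J\frac{\delta_j^2}{Q_j}\leq\delta_J^2,\qquad
\sum_{j=1}^JN_jQ_j\leq2W_J.
\end{equation}

\section{Lower bounds}\label{sec:lower}
\subsection{Blind configurations}
We first isolate the property of the label space that rules out a multilevel
gain.

\begin{definition}\label{def:blind}
Let $0<\delta\leq1/4$ and $k\in\Nbb_0$. A \emph{$(\delta,k)$-blind configuration}
consists of finite non-empty sets $I$ and $\Acal$ and of labels
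$y_i,y_i^\theta\in B$, where $i\in I$ and $\theta\in\{0,1\}^\Acal$, with the
following properties.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} There holds $d(y_i,y_i^\theta)\leq2\delta$ for all $i$ and
$\theta$.
\item\label{B2} For every $S\subset I$ with $|S|\leq k$, there is $A(S)\in\Acal$
such that the labels $y_i^\theta$, $i\in S$, do not depend on the bit
$\theta_{A(S)}$.
\item\label{B3} The means $b^\theta$ of $y_i^\theta$, with $i$ uniformly
distributed on $I$, satisfy $d(b^\theta,b^{\theta'})\geq\delta/4$ for
$\theta\neq\theta'$.
\end{enumerate}
\end{definition}

The real line contains a $(\delta,0)$-blind configuration. Indeed, take
$|I|=|\Acal|=1$, $y_1=o=0$ and $y_1^\theta=\theta\delta$.

\begin{lemma}[Blind configurations imply error bounds]\label{lem:reduction}
Let $\Ycal$ contain a $(\delta,k)$-blind configuration. Let
$X^{(1)},\ldots,X^{(M)}\subset\Xcal$ be closed sets with mutual $d_\rho$-distances
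at least $4\delta$, and let $\mu_p$ be a probability measure on $X^{(p)}$. For
every algorithm of cost at most $M(k+1)/2$, there is an admissible field with
\[
\frac1M\sum_{p=1}^M\int\Ebb\,d\big(\widehat m(x),m_Y(x)\big)^2\,\dd\mu_p(x)
\geq\frac{\delta^2}{128}.
\]
\end{lemma}
\begin{proof}
Set $\psi_p(x)\isdef\max\{0,1-d_\rho(x,X^{(p)})/(2\delta)\}$. The sets
$U_p\isdef\{\psi_p>0\}$ are mutually disjoint. For
$\Theta=(\theta^1,\ldots,\theta^M)$ and $i\in I$, define a path $f_i^\Theta$ as
follows. For $x\in U_p$, its value is the point at the fraction $\psi_p(x)$ of the
geodesic from $y_i$ to $y_i^{\theta^p}$. Outside of all $U_p$, its value is $y_i$.
All values lie in the convex set $B$.

If $x,x'$ do not lie in two different sets $U_p$, then \ref{B1} and the Lipschitz
continuity of $\psi_p$ give $d(f_i^\Theta(x),f_i^\Theta(x'))\leq d_\rho(x,x')$. If
$x\in U_p$ and $x'\in U_{p'}$ with $p\neq p'$, then passing through $y_i$ gives
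\[
d\big(f_i^\Theta(x),f_i^\Theta(x')\big)
\leq4\delta-d_\rho(x,X^{(p)})-d_\rho(x',X^{(p')})\leq d_\rho(x,x').
\]
Hence, the field $Y^\Theta\isdef f_i^\Theta$ with uniformly distributed $i$ is
admissible. Its mean equals $b^{\theta^p}$ on $X^{(p)}$.

We draw $\Theta$ uniformly at random and realize the $l$-th copy of the field as
$f^\Theta_{i_l}$ with independent uniform indices $i_1,i_2,\ldots$. Fix these
indices and the random numbers of the algorithm, so that the run is a function of
$\Theta$. Let $n_p$ be the number of evaluations $(l,x)$ with $x\in U_p$, and let
$S_p\subset I$ be the set of the corresponding indices $i_l$.

If $n_p\leq k$, let $\Theta'$ arise from $\Theta$ by flipping the bit $A(S_p)$ of
$\theta^p$. By \ref{B2}, this changes none of the answers that were received. By
induction over the steps, the runs for $\Theta$ and $\Theta'$ coincide, including
$n_p$, $S_p$ and $\widehat m$. Thus $\Theta\mapsto\Theta'$ is an involution of the
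set $\{n_p\leq k\}$. By \ref{B3}, the two squared errors at any $x\in X^{(p)}$ have
average at least $(\delta/8)^2$. Averaging over all random variables yields
\[
\Ebb\,d\big(\widehat m(x),m_{Y^\Theta}(x)\big)^2\geq\frac{\delta^2}{64}\,
\Pbb(n_p\leq k)\quad\text{for }x\in X^{(p)}.
\]
Markov's inequality gives
$\sum_p\Pbb(n_p>k)\leq(k+1)^{-1}\sum_p\Ebb\,n_p\leq M/2$. The asserted bound
therefore holds on average over $\Theta$, and hence for some $\Theta$.
\end{proof}

\begin{corollary}[Blind configurations imply cost bounds]\label{cor:reduction}
If $\Ycal$ contains a $(\delta,k)$-blind configuration and
$\delta\geq11.4\,\varepsilon$, then
$\comp(\varepsilon,\Ycal)\geq\frac12(k+1)\Ncal(4\delta)$.
\end{corollary}
\begin{proof}
A maximal set of sites with mutual distances at least $4\delta$ is a
$4\delta$-net. Apply Lemma~\ref{lem:reduction} to its singletons and note that
$11.4^2>128$.
\end{proof}

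\subsection{Branching sheets}
In this subsection we fix $0<\delta\leq1/4$ and $k\in\Nbb$ with $4k\delta^2\leq1$.
Let $I=\{1,\ldots,2k\}$, let $\Acal$ be the set of all $k$-element subsets of $I$,
and let $E=\Rbb\times\Rbb^{2k}$ carry the Euclidean norm. With the unit vectors
$e_i\in\Rbb^{2k}$, we define for $A\in\Acal$
\[
a_A\isdef\Big(1,-2\delta\sum_{i\in A}e_i\Big)\in E,\qquad
\ell_A(u)\isdef\langle a_A,u\rangle.
\]
Since $\langle a_A,a_{A'}\rangle=1+4\delta^2|A\cap A'|$, we have
\begin{equation}\label{eq:acute}
1\leq\langle a_A,a_{A'}\rangle\leq2\quad\text{for all }A,A'\in\Acal.
\end{equation}
The vertices of the simplex, the lifted vertices and the center of the latter are
\[
u_i^0\isdef\Big(0,\frac{e_i}2\Big),\qquad u_i\isdef\Big(\delta,\frac{e_i}2\Big),
\qquad\bar u\isdef\frac1{2k}\sum_{i\in I}u_i.
\]
For every $A\in\Acal$, they satisfy
\begin{equation}\label{eq:signs}
\ell_A(u_i^0)\leq0\ \text{ for }i\in I,\qquad
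\ell_A(u_i)=0\ \text{ for }i\in A,\qquad\ell_A(\bar u)=\frac\delta2.
\end{equation}

\begin{lemma}[Branching sheets yield blind configurations]\label{lem:sheets}
Let $\iota_\theta\colon E\to\Ycal$, $\theta\in\{0,1\}^\Acal$, be isometric
embeddings with $o=\iota_0(0)$ such that
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} $d\big(\iota_\theta(u),\iota_{\theta'}(u)\big)\leq\delta/32$
whenever $\ell_A(u)\leq0$ for all $A$ with $\theta_A\neq\theta'_A$,
\item\label{S2} $d\big(\iota_\theta(\bar u),\iota_{\theta'}(\bar u)\big)\geq
\delta/3$ whenever $\theta\neq\theta'$.
\end{enumerate}
Then $\Ycal$ contains a $(\delta,k)$-blind configuration.
\end{lemma}
\begin{proof}
Let $\theta[i]$ arise from $\theta$ by setting all bits $\theta_A$ with $i\in A$ to
zero, and define
\[
y_i\isdef\iota_0(u_i^0),\qquad y_i^\theta\isdef\iota_{\theta[i]}(u_i).
\]
By \eqref{eq:signs} and \ref{S1}, the point $\iota_{\theta[i]}(u_i^0)$ lies within
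$\delta/32$ of $y_i$. It has distance $\delta$ from $y_i^\theta$, which proves
\ref{B1}. Since $d(o,y_i)=1/2$, all labels lie in $B$. Property \ref{B2} holds with
any $A(S)\in\Acal$ that contains $S$.

The vectors $\theta$ and $\theta[i]$ differ only in bits $A$ with $i\in A$, for
which $\ell_A(u_i)=0$. Hence, $d(y_i^\theta,\iota_\theta(u_i))\leq\delta/32$ by
\ref{S1}. Lemma~\ref{lem:facts}(a) and (b) give
$d(b^\theta,\iota_\theta(\bar u))\leq\delta/32$. Now \ref{B3} follows from \ref{S2}
and $1/3-1/16>1/4$.
\end{proof}

We give two realizations of such sheets. The first one controls the dimension.

\begin{lemma}[Polyhedral realization]\label{lem:poly}
There is a Hadamard space of dimension $2k+1$, with compact closed balls, which
contains a $(\delta,k)$-blind configuration.
\end{lemma}
\begin{proof}
For $\Acal'\subset\Acal$, we construct a Hadamard space which is covered by the
images of isometric embeddings $\iota_\theta$ of $E$, $\theta\in\{0,1\}^{\Acal'}$,
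such that
\begin{equation}\label{eq:ident}
\iota_\theta(u)=\iota_{\theta'}(u')\quad\Longleftrightarrow\quad
u=u'\text{ and }\theta_A=\theta'_A\text{ for all }A\in\Acal'
\text{ with }\ell_A(u)>0.
\end{equation}
For $\Acal'=\emptyset$, we take $E$ itself. Suppose that the space for some
$\Acal'$ has been constructed. The finitely many sheets $\iota_\theta(E)$ are
closed and convex. Therefore, every geodesic is a finite concatenation of straight
segments, each contained in one sheet. For $A\in\Acal$, the function
$f_A(\iota_\theta(u))\isdef\ell_A(u)$ is well defined by \eqref{eq:ident}. It is
Lipschitz continuous and piecewise affine along geodesics.

We claim that $f_A$ is convex. Consider a breakpoint
$\iota_\theta(u)=\iota_{\theta'}(u)$ of a geodesic. For small $s>0$, the two points
of the geodesic at distance $s$ from it are $\iota_\theta(u+sv)$ and
$\iota_{\theta'}(u+sv')$ with unit vectors $v,v'$. By \eqref{eq:acute}, all
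functionals $\ell_{A'}$ decrease in the direction $-a_A$. Hence, \eqref{eq:ident}
gives $\iota_\theta(u-\tau a_A)=\iota_{\theta'}(u-\tau a_A)$ for all $\tau\geq0$.
The triangle inequality through this point yields
\[
2s\leq|sv+\tau a_A|+|sv'+\tau a_A|,
\]
with equality at $\tau=0$. Differentiating at $\tau=0$ gives
$\ell_A(v)+\ell_A(v')\geq0$. Thus the slope of $f_A$ does not decrease at the
breakpoint, which proves the claim.

For $A\notin\Acal'$, we now glue two copies of the space along the closed convex
set $\{f_A\leq0\}$ and let the new bit $\theta_A$ indicate the copy. By
Lemma~\ref{lem:facts}(e), the result is a Hadamard space, and it satisfies
\eqref{eq:ident} for $\Acal'\cup\{A\}$. After finitely many steps we arrive at
$\Acal'=\Acal$. The final space is a finite union of closed copies of
$\Rbb^{2k+1}$. Thus its closed balls are compact, and its dimension is $2k+1$ by
the sum theorem of dimension theory.

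Property \ref{S1} holds with distance zero. For \ref{S2}, choose $A$ with
$\theta_A\neq\theta'_A$. The function
$\iota_\vartheta(u)\mapsto(-1)^{\vartheta_A}\max\{\ell_A(u),0\}$ is well defined by
\eqref{eq:ident}. It is $\sqrt2$-Lipschitz on each sheet and hence globally. Its
values at $\iota_\theta(\bar u)$ and $\iota_{\theta'}(\bar u)$ differ by $\delta$,
so that these points have distance at least $\delta/\sqrt2$.
Lemma~\ref{lem:sheets} yields the assertion.
\end{proof}

The second realization controls the curvature. It replaces each branching by an
exponentially warped coordinate. The resulting manifolds belong to the classical
family of homogeneous spaces of nonpositive curvature, see \cite{AW}.

\begin{lemma}[Riemannian realization]\label{lem:riem}
There is a Hadamard manifold with sectional curvature in $[-(20k/\delta)^2,0]$
which contains a $(\delta,k)$-blind configuration.
\end{lemma}
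\begin{proof}
Let $\lambda\isdef14k/\delta$ and equip $E\times\Rbb^\Acal$, with coordinates
$(u,\xi)$, with the Riemannian metric
\[
|\dd u|^2+\sum_{A\in\Acal}e^{2\lambda\ell_A(u)}\,\dd\xi_A^2.
\]
The maps $(u,\xi)\mapsto\big(u+u',(e^{-\lambda\ell_A(u')}\xi_A+\xi'_A)_A\big)$ are
isometries and act transitively. Hence, the manifold is complete. It is also
simply connected.

We use the orthonormal coframe consisting of $\dd u^l$, $l=0,\ldots,2k$, and
$\beta^A\isdef e^{\lambda\ell_A}\dd\xi_A$. Since
$\dd\beta^A=\lambda\,\dd\ell_A\wedge\beta^A$, the only nonzero connection forms are
$\beta^A_l=-\beta^l_A=\lambda(a_A)_l\,\beta^A$. By the second structure equation,
the curvature forms are
\[
\Omega^l_{l'}=0,\qquad
\Omega^A_l=\lambda^2(a_A)_l\,\dd\ell_A\wedge\beta^A,\qquad
\Omega^A_{A'}=-\lambda^2\langle a_A,a_{A'}\rangle\,\beta^A\wedge\beta^{A'}.
\]
The sectional curvature of the plane spanned by orthonormal vectors $v,w$ is
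therefore
\[
-\lambda^2\bigg(\sum_{A}(\dd\ell_A\wedge\beta^A)(v,w)^2
+\sum_{\{A,A'\},\,A\neq A'}\langle a_A,a_{A'}\rangle\,
(\beta^A\wedge\beta^{A'})(v,w)^2\bigg).
\]
The two-forms $|a_A|^{-1}\dd\ell_A\wedge\beta^A$ and $\beta^A\wedge\beta^{A'}$ are
orthonormal. By \eqref{eq:acute} and Bessel's inequality, the curvature lies in
$[-2\lambda^2,0]\subset[-(20k/\delta)^2,0]$.

Set $\zeta\isdef2^{-k}\delta/32$ and $\iota_\theta(u)\isdef(u,\zeta\theta)$. These
maps preserve lengths, and the projection onto $E$ is $1$-Lipschitz. Hence, they
are isometric embeddings. In the situation of \ref{S1}, the segment along which
only $\xi$ varies has length at most $\zeta|\Acal|^{1/2}\leq\delta/32$, since
$|\Acal|\leq4^k$.

For \ref{S2}, choose $A$ with $\theta_A\neq\theta'_A$ and consider any curve from
$\iota_\theta(\bar u)$ to $\iota_{\theta'}(\bar u)$. If $\ell_A\geq\delta/4$ along
the entire curve, then the variation of $\xi_A$ alone forces a length of at least
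\[
\zeta e^{\lambda\delta/4}=\zeta e^{7k/2}\geq\zeta\,32^k\geq\delta/2.
\]
Otherwise, $\ell_A$ falls from $\delta/2$ to $\delta/4$ and returns. In this case
the length is at least $\delta/(2|a_A|)\geq\delta/3$. Lemma~\ref{lem:sheets} yields
the assertion.
\end{proof}

\subsection{Optimality of single-level Monte Carlo}
\begin{theorem}[No multilevel gain in general Hadamard spaces]\label{thm:failure}
There is a separable Hadamard space $\Ycal^\star$ such that, for all $\Xcal$ and
$\rho$ as in Section~\ref{sec:prelim} and all $0<\varepsilon\leq1/48$,
\[
\frac1{1152}\,\varepsilon^{-2}\Ncal(48\varepsilon)
\leq\comp(\varepsilon,\Ycal^\star)\leq5\,\varepsilon^{-2}\Ncal(\varepsilon/2).
\]
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:single}. For each rational $\delta\in(0,1/4]$,
take the space from Lemma~\ref{lem:poly} with $k=\lfloor1/(4\delta^2)\rfloor$, and
glue these countably many spaces at their base points. The result $\Ycal^\star$ is
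a separable Hadamard space. Each piece is closed and convex, so that its
configuration remains blind by Lemma~\ref{lem:facts}(b). Given $\varepsilon$,
choose a rational $\delta\in[11.4\,\varepsilon,12\varepsilon]$. Then
$k+1\geq\varepsilon^{-2}/576$, and Corollary~\ref{cor:reduction} yields the lower
bound.
\end{proof}

\begin{theorem}[Lower bounds in terms of curvature and dimension]\label{thm:lower}
Let $0<\varepsilon\leq1/48$.
\begin{enumerate}[label=(\alph*)]
\item For every $\kappa\geq0$, there is a Hadamard manifold $\Ycal$ with sectional
curvature at least $-\kappa^2$ such that
$\comp(\varepsilon,\Ycal)\geq\frac1{1152}
\min\{1+\kappa\varepsilon,\varepsilon^{-2}\}\,\Ncal(48\varepsilon)$.
\item For every $D\in\Nbb$, there is a Hadamard space $\Ycal$ of dimension at most
$D$ such that
$\comp(\varepsilon,\Ycal)\geq\frac1{1152}
\min\{D,\varepsilon^{-2}\}\,\Ncal(48\varepsilon)$.
\end{enumerate}
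\end{theorem}
\begin{proof}
Set $\delta=12\varepsilon$. For (a), use Lemma~\ref{lem:riem} with
$k=\lfloor\min\{3\kappa\varepsilon/5,\varepsilon^{-2}/576\}\rfloor$, so that
$20k/\delta\leq\kappa$. For (b), use Lemma~\ref{lem:poly} with
$k=\lfloor\min\{(D-1)/2,\varepsilon^{-2}/576\}\rfloor$. If $k=0$, take the real
line instead. In both cases, $576(k+1)$ is at least the minimum in the assertion,
and Corollary~\ref{cor:reduction} applies.
\end{proof}

\begin{remark}
The proof of Lemma~\ref{lem:reduction} is unaffected if the algorithm is told all
indices $i_l$ for free. The lower bounds thus persist if the control variate
$y_{i_l}$ has a known law, is observed without cost, and is used to decide which
samples are worth refining.
\end{remark}

\begin{remark}
Compactness of the label space does not restore the multilevel exponent. For
$j\geq4$, take the unit ball of the space from Lemma~\ref{lem:poly} with
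parameters $j2^{-j}$ and $k_j=\lfloor4^{j-1}/j^2\rfloor$, and scale it by $1/j$. It
then contains a $(2^{-j},k_j)$-blind configuration. Gluing these balls at their
centers gives a compact Hadamard space. By Corollary~\ref{cor:reduction}, its
complexity is at least a constant multiple of
$\varepsilon^{-2}|\log\varepsilon|^{-2}\Ncal(96\varepsilon)$ for
$\varepsilon\leq1/384$.
\end{remark}

\section{Multilevel Monte Carlo under a curvature bound}\label{sec:curv}
In this section, $\Ycal$ is a Hadamard manifold of arbitrary finite dimension with
sectional curvature in $[-\kappa^2,0]$. We write $\log_z$ for the inverse of the
exponential map $\exp_z$.

\begin{lemma}[Comparison estimates]\label{lem:comparison}
Let $z,y,y'\in\Ycal$ and $v\in T_z\Ycal$.
\begin{enumerate}[label=(\alph*)]
\item There holds $|\log_zy-\log_zy'|\leq d(y,y')$.
\item The vector field $z\mapsto-\log_zy$ is the gradient of $\frac12d(\cdot,y)^2$.
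Its covariant derivative is symmetric with eigenvalues in $[1,1+\kappa d(z,y)]$.
\item There holds
$d(\exp_zv,y)^2\leq d(z,y)^2-2\langle v,\log_zy\rangle
+\big(1+\kappa d(z,y)\big)|v|^2$.
\item If $b=\mean(Z)$, then $\langle\Ebb\log_zZ,\log_zb\rangle\geq d(z,b)^2$. In
particular, $d(z,b)\leq|\Ebb\log_zZ|$.
\end{enumerate}
\end{lemma}
\begin{proof}
In view of $t\coth t\leq1+t$, items (a) and (b) follow from the Rauch and Hessian
comparison theorems, see \cite{Pet}, and (c) is \cite[Lemma 6]{ZS}. For (d), let
$F=\Ebb\,d(\cdot,Z)^2$. Differentiating \eqref{eq:sc} at $s=0$ along the geodesic
from $z$ to $b$ and using \eqref{eq:growth} gives
$-2\langle\Ebb\log_zZ,\log_zb\rangle\leq F(b)-F(z)-d(z,b)^2\leq-2d(z,b)^2$.
\end{proof}

\subsection{The number of evaluations}
Our first method runs a stochastic gradient iteration at every leaf. The leaves
share their samples, and the level is chosen at random as in \cite{RG}. Let $\Pi$
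be the nearest point projection onto $B$, which is $1$-Lipschitz, and set
\[
p_j\isdef\frac{\delta_jN_j^{-1/2}}{s_-},\qquad\sigma^2\isdef16s_+s_-,\qquad
T\isdef\big\lceil\sigma^2\delta_J^{-2}(1+\kappa\delta_J)\big\rceil,\qquad
\eta_t\isdef\frac2{t+2}.
\]
Each leaf starts at $z_0=o$. In step $t=1,\ldots,T$, we draw a level $j$ with
probability $p_j$ and evaluate $Y_t$ at all sites on the levels $j$ and $j-1$. A
leaf with ancestors $x_j,x_{j-1}$ and current iterate $z=z_{t-1}$ then computes
\[
g_t\isdef\log_zo+\frac{\log_zY_t(x_j)-\log_zY_t(x_{j-1})}{p_j},\qquad
z_t\isdef\Pi\big(\exp_z(\eta_tg_t)\big).
\]
Its output is $z_T$.

\begin{theorem}[Curvature costs a factor $1+\kappa\delta_J$]\label{thm:curv}
This method has error at most $4\delta_J$ and cost at most
$64(1+\kappa\delta_J)W_J$.
\end{theorem}
\begin{proof}
Fix a leaf and let $b=m_Y(x_J)\in B$. Conditionally on the past, the expectation
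of $g_t$ telescopes to $\Ebb\log_zY(x_J)$. By Lemma~\ref{lem:comparison}(a) and
\eqref{eq:decay}, its second moment is at most
\[
2+2\sum_{j=1}^J\frac{4\delta_j^2}{p_j}=2+8s_+s_-\leq\sigma^2,
\]
where we used $s_+s_-\geq\delta_1^2=1/4$. Let $a_t\isdef\Ebb\,d(z_t,b)^2$.
Lemma~\ref{lem:comparison}(c) and (d), Jensen's inequality and Young's inequality
give
\[
a_t\leq(1-2\eta_t)a_{t-1}+\eta_t^2\sigma^2\big(1+\kappa\sqrt{a_{t-1}}\big)
\leq\Big(1-\frac32\eta_t\Big)a_{t-1}+\eta_t^2\sigma^2
+\frac12\eta_t^3\kappa^2\sigma^4.
\]
Inserting $\eta_t$, we obtain
\[
t(t+1)(t+2)\,a_t\leq(t-1)t(t+1)\,a_{t-1}+4\sigma^2t+4\kappa^2\sigma^4.
\]
Summation over $t$ yields
\[
a_T\leq\frac{2\sigma^2}T+\frac{4\kappa^2\sigma^4}{T^2}\leq6\delta_J^2.
\]
The error is thus at most $(\sqrt6+1)\delta_J\leq4\delta_J$. The expected number of
evaluations per step is at most $2\sum_jp_jN_j=2s_+/s_-$. Since $\sigma^2\geq4$, we
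have $T\leq2\sigma^2\delta_J^{-2}(1+\kappa\delta_J)$, and the cost bound follows.
\end{proof}

\subsection{The number of geometric operations}
The previous method uses few evaluations, but it updates every leaf in every step.
The next method passes a pair $(z,v)$ with $v\in T_z\Ycal$ down the hierarchy. The
vector $v$ estimates $\Ebb\log_zY(x)$ at the current site $x$ and is updated
recursively, as in \cite{NLST,KSM}.

Let $\Lambda\isdef\lceil1+5\kappa\rceil$ and assign the pair $(o,0)$ to the root. A
site $x_j\in X_j$ copies the final pair $(z,v)$ of its parent $x_{j-1}$ and
proceeds as follows. In each update, $\widehat\Ebb$ denotes the average over
$\Lambda Q_j$ fresh copies of $Y$.
\begin{enumerate}
\item Replace $v$ by $v+\widehat\Ebb\big[\log_zY(x_j)-\log_zY(x_{j-1})\big]$.
\item Repeat $2\Lambda$ times: set $z'=\exp_z(v/\Lambda)$, let $\Gamma$ be the
parallel transport along the geodesic from $z$ to $z'$, and replace $(z,v)$ by
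$(z',v')$, where
\[
v'=\Gamma v+\widehat\Ebb\big[\log_{z'}Y(x_j)-\Gamma\log_zY(x_j)\big].
\]
\end{enumerate}
The output at a leaf is its final point $z$.

\begin{theorem}[Hilbert space work for bounded curvature]\label{thm:work}
This method has error at most $7\delta_J$ and uses at most $8\Lambda^2W_J$
evaluations. Given the hierarchy, it performs a bounded number of exponential
maps, logarithms, parallel transports and vector operations per evaluation.
\end{theorem}
\begin{proof}
Each site on level $j$ uses at most $(2+2\Lambda)\Lambda Q_j\leq4\Lambda^2Q_j$
evaluations. The statements on the work follow from \eqref{eq:Q}.

Suppose that the geodesic from $z$ to $z'$ stays within distance $4$ of $o$, and
let $y\in B$. Integrating Lemma~\ref{lem:comparison}(b) along this geodesic gives
\begin{equation}\label{eq:hess}
\log_{z'}y-\Gamma\log_zy=-\Lambda^{-1}\Gamma H_yv
\end{equation}
with a symmetric operator $H_y$ whose eigenvalues lie in $[1,\Lambda]$. Averages of
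such operators are of the same kind. Hence, $|v'|\leq(1-1/\Lambda)|v|$.

We follow the updates from the root to a fixed leaf and argue by induction. If
level $j-1$ ends with $|v|\leq\delta_{j-1}$, then $|v|\leq4\delta_j$ after the first
step on level $j$, by Lemma~\ref{lem:comparison}(a) and \eqref{eq:decay}. After $q$
repetitions of the second step, $|v|\leq4\delta_j(1-1/\Lambda)^q$. Thus $z$ travels
a distance of at most $4\delta_j$ on this level, and the level ends with
$|v|\leq4e^{-2}\delta_j\leq\delta_j$. Since $\sum_j4\delta_j\leq4$, the assumption
for \eqref{eq:hess} is satisfied in every update.

Let $r\isdef v-\Ebb\log_zY(x)$, where $x$ is the current site and the expectation is
taken for fixed $z$. At the root, $r=0$. Each update transports $r$ isometrically
and adds a conditionally centered average of $\Lambda Q_j$ independent terms. Before
centering, these terms have norm at most $2\delta_j$ in the first step and, by
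\eqref{eq:hess}, at most $|v|$ in the second step. At the leaf, \eqref{eq:Q}
therefore gives
\[
\Ebb|r|^2\leq\sum_{j=1}^J\frac{4\delta_j^2+16\Lambda\delta_j^2}{\Lambda Q_j}
\leq20\delta_J^2.
\]
By Lemma~\ref{lem:comparison}(d), we have $d(z,m_Y(x_J))\leq|v|+|r|$. The error is
at most $(2+\sqrt{20})\delta_J\leq7\delta_J$.
\end{proof}

The manifolds of positive definite matrices with the affine invariant metric have
a lower curvature bound that does not depend on the size of the matrices. The
constants in both theorems are then absolute.

\section{Multilevel Monte Carlo in finite dimension}\label{sec:dim}
We now assume only that $\Ycal$ has dimension at most $D$, and we set
$h\isdef D+1$. The space need not be locally compact, so that its covering numbers
may be infinite. We therefore build a finite set of candidates from the samples.

\subsection{Small families of labels}
Fix $b\in\Ycal$ and set $\varphi(z,y)\isdef d(z,y)^2-d(b,y)^2$. For a finite
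non-empty family $\Pcal$ of labels, the function
$\max_{y\in\Pcal}\varphi(\cdot,y)$ is continuous and strongly convex, and it
vanishes at $b$. We denote its minimizer by $z_\Pcal$ and its minimum by
$-r_\Pcal^2$, where $r_\Pcal\geq0$. By \eqref{eq:growth},
\begin{equation}\label{eq:r}
d(z_\Pcal,b)\leq r_\Pcal.
\end{equation}

\begin{lemma}[Reduction to $h$ labels]\label{lem:helly}
There is a subfamily $\Pcal'\subset\Pcal$ with at most $h$ members such that
$(z_{\Pcal'},r_{\Pcal'})=(z_\Pcal,r_\Pcal)$. Moreover, $z_\Pcal$ is the mean of a
probability distribution on $\Pcal'$.
\end{lemma}
\begin{proof}
Write $r=r_\Pcal$. The convex sets $\{z:\varphi(z,y)<-r^2\}$, $y\in\Pcal$, have
empty intersection. By Lemma~\ref{lem:facts}(f), the same is true for a subfamily
$\Pcal'$ with at most $h$ members. Hence,
$\max_{y\in\Pcal'}\varphi(z,y)\geq-r^2$ for all $z$, with equality at $z_\Pcal$.
This proves the first assertion.

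The set of all $a\in\Rbb^{\Pcal'}$ for which some $z$ satisfies
$\varphi(z,y)\leq a_y$ for all $y\in\Pcal'$ is convex. It is disjoint from the open
orthant $(-\infty,-r^2)^{\Pcal'}$. A separating hyperplane provides weights
$q_y\geq0$ with sum one such that $\sum_yq_y\varphi(z,y)\geq-r^2$ for all $z$. At
$z_\Pcal$, this sum is at most $-r^2$. Thus $z_\Pcal$ minimizes
$\sum_yq_y\,d(\cdot,y)^2$.
\end{proof}

\subsection{Generation and selection of candidates}
Assume that $h\leq4^J$, and set $L\isdef12hJ$ and $G\isdef8h4^J$. The method has two
phases.
\begin{enumerate}
\item \emph{Generation.} For $j=1,\ldots,J$, evaluate $2L4^{J-j}$ fresh copies of
$Y$ on $X_j$. The \emph{pool} $\Pcal$ of a leaf consists of $o$ and, for each $j$,
the values of the copies of level $j$ at its ancestor $x_j$. Its
\emph{candidates} are the means of all distributions on at most $h$ members of
$\Pcal$ whose weights are multiples of $1/G$.
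\item \emph{Selection.} For $j=1,\ldots,J$, evaluate $LQ_j$ fresh copies $Y_{j,l}$
on the levels $j$ and $j-1$. Each leaf returns a candidate $\widehat z$ that
minimizes
\[
\widehat F(z)\isdef d(z,o)^2+\sum_{j=1}^J\frac1{LQ_j}\sum_{l=1}^{LQ_j}
\Big(d\big(z,Y_{j,l}(x_j)\big)^2-d\big(z,Y_{j,l}(x_{j-1})\big)^2\Big).
\]
\end{enumerate}
We have $|\Pcal|\leq L4^J$ and $G+1\leq9h4^J$. The number of candidates of a leaf
is therefore at most
\begin{equation}\label{eq:count}
\big(|\Pcal|(G+1)\big)^h\leq\big(108\,J\,256^J\big)^h\leq e^L.
\end{equation}

For the analysis, we fix a leaf, set $F\isdef\Ebb\,d(\cdot,Y(x_J))^2$, and define
$\varphi$ with its minimizer $b=m_Y(x_J)$. The pool contains only $2L$ samples of
$Y(x_J)$. Nevertheless, it generates a candidate which minimizes $F$ up to an
error of order $\delta_J^2$.

\begin{lemma}[Existence of a good candidate]\label{lem:candidate}
Let $z^\circ$ minimize $F$ among the candidates. Then
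\[
\Ebb\big[F(z^\circ)-F(b)\big]\leq(19\delta_J)^2.
\]
\end{lemma}
\begin{proof}
Condition on the pool, write $r=r_\Pcal$, and let $Y$ be an independent copy of the
field. We call level $j$ \emph{violated} if $\varphi(z_\Pcal,Y(x_j))>-r^2$, and we
denote the conditional probability of this event by $v_j$. Level $0$ is never
violated, since $o\in\Pcal$.

Let $i$ be the largest level that is not violated. If $i<J$, then level $i+1$ is
violated and $d(Y(x_J),Y(x_i))\leq4\delta_{i+1}$ by \eqref{eq:decay}. In either
case, the quadruple inequality and \eqref{eq:r} give
\[
\varphi\big(z_\Pcal,Y(x_J)\big)\leq-r^2+2r\,d\big(Y(x_J),Y(x_i)\big)
\leq-r^2+2r\sum_{j\text{ violated}}4\delta_j.
\]
Taking the expectation with respect to $Y$ yields
\begin{equation}\label{eq:excess}
F(z_\Pcal)-F(b)\leq-r^2+2rV\leq V^2,\qquad V\isdef4\sum_{j=1}^J\delta_jv_j.
\end{equation}

We bound $v_j$ by the compression argument of \cite{FW,CC}. Fix at most $h$
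positions in the pool, and let $\Pcal'$ be the corresponding subfamily. At least
$L4^{J-j}$ samples of level $j$ lie outside of these positions, and they are
independent of $(z_{\Pcal'},r_{\Pcal'})$. If this pair equals
$(z_\Pcal,r_\Pcal)$, then none of these samples violates it. The probability that
the pair has violation probability greater than $s4^{j-J}$ on level $j$, but is
violated by none of these samples, is at most $e^{-sL}$. By
Lemma~\ref{lem:helly}, a union bound over the at most $|\Pcal|^h\leq e^L$ choices of
positions gives
\[
\Pbb\big(4^{J-j}v_j>s\big)\leq e^{L(1-s)}\leq e^{1-s}\quad\text{for }s\geq1.
\]
Consequently, $\Ebb(4^{J-j}v_j)^2\leq1+\int_1^\infty2se^{1-s}\,\dd s=5$, and
\[
\big(\Ebb V^2\big)^{1/2}\leq4\sqrt5\sum_{j=1}^J2^{-j}4^{j-J}\leq18\delta_J.
\]

By Lemma~\ref{lem:helly}, $z_\Pcal$ is the mean of a distribution on at most $h$
members of the pool. Rounding its weights to multiples of $1/G$ moves a mass of at
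most $h/G$ over a distance of at most $2$. By Lemma~\ref{lem:facts}(a), some
candidate thus lies within $2h/G$ of $z_\Pcal$. Since $F$ is $4$-Lipschitz on $B$,
we obtain $F(z^\circ)\leq F(z_\Pcal)+\delta_J^2$. The assertion follows from
\eqref{eq:excess}.
\end{proof}

\begin{theorem}[Dimension costs a factor $(D+1)J$]\label{thm:dim}
Let $\Ycal$ have dimension at most $D$. For every $J\in\Nbb$, there is an algorithm
with error at most $28\delta_J$ and cost at most $96(D+1)JW_J$.
\end{theorem}
\begin{proof}
If $h>4^J$, then Lemma~\ref{lem:single} with $\varepsilon=2\delta_J$ suffices, since
$N_J\leq W_J$. Otherwise, we use the method above. By \eqref{eq:Q}, each phase needs
at most $2L\sum_jN_jQ_j\leq4LW_J$ evaluations, which gives the cost bound.

Fix a leaf and condition on the first phase. Let $\Delta\geq0$ be the smallest
number such that
\[
(\widehat F-F)(z^\circ)-(\widehat F-F)(z)\leq\Delta\,d(z,z^\circ)
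\quad\text{for all candidates }z.
\]
By telescoping, $\Ebb\widehat F=F$. For fixed $z$, the left-hand side is thus the
deviation of a sum of independent terms from its expectation. By the quadruple
inequality and \eqref{eq:decay}, each of the $LQ_j$ terms of level $j$ has modulus
at most $4\delta_j\,d(z,z^\circ)/(LQ_j)$. By \eqref{eq:Q}, the squares of these
bounds sum to at most $16\delta_J^2\,d(z,z^\circ)^2/L$. Hoeffding's inequality and
\eqref{eq:count} yield
\[
\Pbb\big(\Delta^2>32\delta_J^2s\big)\leq e^{L(1-s)}\quad\text{for }s\geq1,
\]
and hence $\Ebb\Delta^2\leq64\delta_J^2$.

Set $u\isdef d(\widehat z,b)$ and $w\isdef(F(z^\circ)-F(b))^{1/2}$. By
\eqref{eq:growth}, we have $d(z^\circ,b)\leq w$. Since
$\widehat F(\widehat z)\leq\widehat F(z^\circ)$, another application of
\eqref{eq:growth} gives
\[
u^2\leq F(\widehat z)-F(b)\leq w^2+\Delta\,d(\widehat z,z^\circ)
\leq w^2+\Delta(u+w).
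\]
This implies $u\leq w+\Delta$. With Lemma~\ref{lem:candidate}, we obtain
$(\Ebb u^2)^{1/2}\leq27\delta_J$. The extension from the leaves to $\Xcal$ adds
$\delta_J$.
\end{proof}

The theorem covers metric trees of arbitrary degree, Euclidean buildings, the
phylogenetic tree spaces of \cite{BHV}, and Hadamard manifolds with unbounded
curvature. It bounds only the number of evaluations. The search through the
candidates requires a number of weighted means that is polynomial in $1/\delta_J$
for fixed $D$, but exponential in $D$.

\section{Complexity for H\"older continuous data}\label{sec:hoelder}
We finally assume that there are $\gamma>0$ and $C\geq1$ with
\begin{equation}\label{eq:gamma}
C^{-1}\delta^{-\gamma}\leq\Ncal(\delta)\leq C\delta^{-\gamma}
\quad\text{for }0<\delta\leq1.
\end{equation}
This holds with $\gamma=n/\alpha$ if $\Xcal$ is Ahlfors $n$-regular and
$\rho(t)=t^\alpha$ with $0<\alpha\leq1$. For $J=\lceil\log_2(28/\varepsilon)\rceil$,
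summing a geometric series gives
\[
W_J\asymp W(\varepsilon)\isdef
\begin{cases}
\varepsilon^{-2},&\gamma<2,\\
\varepsilon^{-2}\log^2(1/\varepsilon),&\gamma=2,\\
\varepsilon^{-\gamma},&\gamma>2.
\end{cases}
\]
Here and below, the implied constants depend only on $\gamma$ and $C$. Let
$\comp_{\rm curv}(\varepsilon,\kappa)$ be the supremum of
$\comp(\varepsilon,\Ycal)$ over all Hadamard manifolds with curvature at least
$-\kappa^2$. Let $\comp_{\rm dim}(\varepsilon,D)$ be its supremum over all Hadamard
spaces of dimension at most $D$.

\begin{corollary}[The price of curvature and dimension]\label{cor:main}
Assume \eqref{eq:gamma}, and let $0<\varepsilon\leq1/48$, $\kappa\geq0$ and
$D\in\Nbb$. For every $\gamma>0$, there holds
\[
\sup_\Ycal\comp(\varepsilon,\Ycal)\asymp\comp(\varepsilon,\Ycal^\star)
\asymp\varepsilon^{-2-\gamma},
\]
whereas
\[
\comp_{\rm curv}(\varepsilon,\kappa)\lesssim(1+\kappa\varepsilon)W(\varepsilon),
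\qquad
\comp_{\rm dim}(\varepsilon,D)\lesssim D\log(1/\varepsilon)\,W(\varepsilon).
\]
For $\gamma>2$, there holds
\[
\comp_{\rm curv}(\varepsilon,\kappa)\asymp
\varepsilon^{-\gamma}\min\{1+\kappa\varepsilon,\varepsilon^{-2}\}
\]
and
\[
\varepsilon^{-\gamma}\min\{D,\varepsilon^{-2}\}\lesssim
\comp_{\rm dim}(\varepsilon,D)\lesssim
\varepsilon^{-\gamma}\min\{D\log(1/\varepsilon),\varepsilon^{-2}\}.
\]
\end{corollary}
\begin{proof}
The lower bounds are Theorems~\ref{thm:failure} and~\ref{thm:lower}. The upper
bounds follow from Lemma~\ref{lem:single} and from Theorems~\ref{thm:curv}
and~\ref{thm:dim} with the above choice of $J$.
\end{proof}

\begin{remark}\label{rem:L2}
Let $\mu$ be an Ahlfors $n$-regular probability measure on $\Xcal$ and let
$\rho(t)=t^\alpha$. For sufficiently small $\varepsilon$, and with constants that
also depend on $\mu$, the corollary remains true for the error
$\big(\Ebb\int d(\widehat m,m_Y)^2\,\dd\mu\big)^{1/2}$. The upper bounds carry over
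directly. For the lower bounds, apply Lemma~\ref{lem:reduction} to the closed
$d_\rho$-balls of radius $\delta$ around a maximal $6\delta$-separated set, with
$\mu_p$ the normalized restrictions of $\mu$. There are $M\asymp\delta^{-\gamma}$
such balls, each of measure $\gtrsim1/M$. The integrated error is then
$\gtrsim\delta$, and it suffices to take $\delta$ comparable to a sufficiently large
multiple of $\varepsilon$.
\end{remark}

The range $\gamma>2$ contains all H\"older classes in dimension $n\geq3$. It also
contains the exponents $\alpha<1/2$ on an interval or a sphere, which is the
regularity of the examples for the multilevel method in \cite{DM}.

\section{Conclusion}\label{sec:conclusion}
Nonpositive curvature of the label space suffices for interpolation and for Monte
Carlo sampling of site-to-value maps, but it does not suffice for multilevel Monte
Carlo. The Hilbert space assumption in the multilevel method of \cite{DM} can
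therefore not be replaced by its natural metric counterpart, whatever estimator is
used. It can be replaced by a manifold structure with a lower curvature bound or,
at the expense of one logarithm, by finite dimension. For $\gamma>2$, we have
determined the price of the former up to constants and that of the latter up to
this logarithm.

Three questions remain open. We do not know whether the factor $J$ in
Theorem~\ref{thm:dim} is necessary, nor whether its search can be carried out with
work polynomial in $D$. Finally, for $\gamma<2$, our methods attain the Monte Carlo
exponent $2$ for fixed $\kappa$ or $D$, but our upper and lower bounds do not match
for intermediate growth of these parameters with $1/\varepsilon$.

\begin{thebibliography}{99}
\bibitem{AW} R.~Azencott and E.~N. Wilson. Homogeneous manifolds with negative
curvature I. \emph{Trans. Amer. Math. Soc.}, 215:323--362, 1976.
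\bibitem{BHV} L.~J. Billera, S.~P. Holmes, and K.~Vogtmann. Geometry of the space
of phylogenetic trees. \emph{Adv. Appl. Math.}, 27:733--767, 2001.
\bibitem{BBS} Y.~Boukhateb, V.-E. Brunel, and A.~J. Stromme. Geometry and
barycenters in large CAT($\kappa$) spaces. arXiv:2610.17909, 2026.
\bibitem{BH} M.~R. Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive
Curvature}. Springer, 1999.
\bibitem{CC} G.~C. Calafiore and M.~C. Campi. The scenario approach to robust
control design. \emph{IEEE Trans. Automat. Control}, 51:742--753, 2006.
\bibitem{Cri} C.~Criscitiello. Tight lower bounds for Lipschitz geodesically convex
optimization on hyperbolic space. arXiv:2610.26815, 2026.
\bibitem{CB} C.~Criscitiello and N.~Boumal. Negative curvature obstructs
acceleration for strongly geodesically convex optimization, even with exact
first-order oracles. In \emph{Conference on Learning Theory}, 2022.
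\bibitem{DH} T.~Daun and S.~Heinrich. Complexity of Banach space valued and
parametric integration. In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2012}.
Springer, 2013.
\bibitem{DMG} S.~Dereich and T.~M\"uller-Gronbach. General multilevel adaptations
for stochastic approximation algorithms of Robbins--Monro and Polyak--Ruppert type.
\emph{Numer. Math.}, 142:279--328, 2019.
\bibitem{DM} J.~D\"olz and M.~Multerer. Data-intrinsic approximation in metric
spaces. arXiv:2510.13496, 2025.
\bibitem{Fel} V.~Feldman. Generalization of ERM in stochastic convex optimization:
the dimension strikes back. In \emph{Advances in Neural Information Processing
Systems}, 2016.
\bibitem{FW} S.~Floyd and M.~Warmuth. Sample compression, learnability, and the
Vapnik--Chervonenkis dimension. \emph{Mach. Learn.}, 21:269--304, 1995.
\bibitem{Fri} N.~Frikha. Multi-level stochastic approximation algorithms.
\emph{Ann. Appl. Probab.}, 26:933--985, 2016.
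\bibitem{Gil} M.~B. Giles. Multilevel Monte Carlo methods. \emph{Acta Numer.},
24:259--328, 2015.
\bibitem{HM} L.~Hamilton and A.~Moitra. A no-go theorem for robust acceleration in
the hyperbolic plane. In \emph{Advances in Neural Information Processing Systems},
2021.
\bibitem{Hei} S.~Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale
Scientific Computing}, Lecture Notes in Comput. Sci. 2179. Springer, 2001.
\bibitem{HS} S.~Heinrich and E.~Sindambiwe. Monte Carlo complexity of parametric
integration. \emph{J. Complexity}, 15:317--341, 1999.
\bibitem{Iva} S.~Ivanov. On Helly's theorem in geodesic spaces. \emph{Electron. Res.
Announc. Math. Sci.}, 21:109--112, 2014. arXiv:1401.6654.
\bibitem{KSM} H.~Kasai, H.~Sato, and B.~Mishra. Riemannian stochastic recursive
gradient algorithm. In \emph{International Conference on Machine Learning}, 2018.
\bibitem{KNSV} K.~Kirchner, F.~Nobile, C.~Schwab, and T.~Vanzan. Optimized
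multilevel Monte Carlo methods in Banach spaces. arXiv:2605.24620, 2026.
\bibitem{Kle} B.~Kleiner. The local structure of length spaces with curvature
bounded above. \emph{Math. Z.}, 231:409--456, 1999.
\bibitem{LPRS} T.~Le Gouic, Q.~Paris, P.~Rigollet, and A.~J. Stromme. Fast
convergence of empirical barycenters in Alexandrov spaces and the Wasserstein
space. \emph{J. Eur. Math. Soc.}, 25:2229--2250, 2023.
\bibitem{MAPM} A.~Maurais, T.~Alsup, B.~Peherstorfer, and Y.~Marzouk.
Multi-fidelity covariance estimation in the log-Euclidean geometry. In
\emph{International Conference on Machine Learning}, 2023.
\bibitem{NLST} L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v c. SARAH: a
novel method for machine learning problems using stochastic recursive gradient. In
\emph{International Conference on Machine Learning}, 2017.
\bibitem{Pet} P.~Petersen. \emph{Riemannian Geometry}. Springer, third edition,
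2016.
\bibitem{RG} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root
convergence for SDE models. \emph{Oper. Res.}, 63:1026--1043, 2015.
\bibitem{Sch} C.~Sch\"otz. Convergence rates for the generalized Fr\'echet mean via
the quadruple inequality. \emph{Electron. J. Stat.}, 13:4280--4345, 2019.
\bibitem{Stu} K.-T. Sturm. Probability measures on metric spaces of nonpositive
curvature. \emph{Contemp. Math.}, 338:357--390, 2003.
\bibitem{ZS} H.~Zhang and S.~Sra. First-order methods for geodesically convex
optimization. In \emph{Conference on Learning Theory}, 2016. Numbering as in
arXiv:1602.06053.
\end{thebibliography}
\end{document}
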